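# Beyond Bilinear: The Arity of Complete Equivariant Primitives on Geometric Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Haan, Cohen and Brehmer showed that bilinear products and constants generate all multilinear maps on the Euclidean, projective and conformal geometric algebras. They conjectured an equivariant counterpart for 3D space. We prove an equivariant completeness theorem in arbitrary dimension and determine how many inputs its primitives must have. For $n$-dimensional space, the least sufficient number is $n^{(1/4+o(1))n}$ in the Euclidean and conformal algebras, and $n^{(1/2+o(1))n}$ in the projective algebra. The same two exponents separate non-degenerate from degenerate signatures. Below the first threshold, networks cannot even approximate all invariant polynomials, whatever their depth, width and scalar nonlinearities.

## 1 INTRODUCTION

Equivariant networks based on geometric algebra store their features as multivectors and combine them with a few fixed operations (Brehmer et al., 2023; Ruhe et al., 2023). To choose an algebra for such a network, one would like to know which operations are needed to express every equivariant map.

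De Haan et al. (2024) studied this question for multilinear maps. Their Proposition 1 settles the version without symmetry. Geometric products, grade projections and constants suffice exactly when the inner product is non-degenerate, and the join repairs the projective algebra. The proof reads off coordinates with constant multivectors, which breaks equivariance. For equivariant maps on the three algebras of 3D space, they conjectured that bilinear primitives still suffice, and checked this numerically for up to four inputs.

In this paper, we allow *every* equivariant multilinear operation with at most $k$ inputs as a primitive, and ask for the least $k$ that gives all equivariant multilinear maps. We determine its logarithm to leading order as the dimension grows. The answer is superexponential. So in high dimension the analogue of the conjecture cannot be rescued by further products, even ones with exponentially many arguments. Degeneracy costs one extra bilinear operation in the projective algebra without symmetry. With symmetry, it roughly squares the required arity.

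The lower bounds come from a set of torus weights that short sums cannot leave. The upper bounds come from a degree bound for invariants that is linear in the largest minor of the weight matrix. Our results are asymptotic and make no claim about the 3D conjecture itself.

## 2 GEOMETRIC ALGEBRAS

**Algebras and groups.** Let $V=\mathbb R^{p,q,r}$ and $d=p+q+r$. We identify the algebra $\mathcal G=\mathcal G(p,q,r)$ with $\Lambda V$ as a vector space, so that $\mathrm{GL}(V)$ acts on it. The symmetry group $H$ consists of the isometries of $V$ that fix the radical pointwise:
$$H=\mathrm O(p,q)\ltimes U,\qquad U=\mathrm{Hom}(\mathbb R^{p+q},\mathbb R^r).$$
This is $\mathrm O(n)$ for the Euclidean algebra $\mathcal G(n,0,0)$ (EGA), and $\mathrm E(n)$ for the projective algebra $\mathcal G(n,0,1)$ (PGA). By the conformal algebra (CGA) we mean $\mathcal G(n+1,1,0)$ with the smaller group $H=\mathrm E(n)$, the stabilizer of the null vector $\infty$. In each case, $H^+$ is the subgroup of determinant one.

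**Constructible maps.** A multilinear map $\mathcal G^l\to\mathcal G$ is *$k$-constructible* if it is a linear combination of compositions of $H$-equivariant multilinear maps with at most $k$ inputs each. Invariant multivectors count as maps with no inputs. Reusing inputs adds nothing, since one can expand an expression and keep its multilinear terms.

The *arity* $\kappa$ is the least $k\ge2$ for which all $H$-equivariant multilinear maps, for all $l$, are $k$-constructible. The arity for $H^+$ is defined in the same way.

**Networks.** A *$k$-network* is a finite circuit on multivectors with three kinds of gates:

1. linear combinations;
2. $H^+$-equivariant multilinear maps with at most $k$ inputs;
3. arbitrary real-valued functions of the scalar parts of earlier values.

Equivariant linear layers, geometric products, joins, scalar gating, normalization by inner products and inner-product attention are all 2-networks.

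**Weights.** We use two standard facts about complex reductive groups.

- **(F1)** A nonzero vector fixed by a maximal torus has a closed orbit, so some homogeneous invariant of positive degree is nonzero on it. Indeed, its Borel orbit is an orbit of a unipotent group, hence closed, and the flag variety is complete.
- **(F2)** If $r\ge1$ and $p+q\ge 1$, then $U_{\mathbb C}$ is the unipotent radical of a parabolic subgroup of $\mathrm{SL}_d$, with block-diagonal Levi subgroup $L$. In an irreducible $\mathrm{SL}_d$-module $V_\mu$, the $U$-fixed vectors form an irreducible $L$-module that contains the highest weight vector.

## 3 EQUIVARIANT EXPRESSIVITY

**Theorem 1.** *The following hold as $d\to\infty$, uniformly in the signature, both for $H$ and for $H^+$.*

1. *If $r=0$, then $\kappa=d^{(1/4+o(1))d}$. The same holds for the CGA.*
2. *If $r\ge1$ and $p+q\ge3$, then $\kappa=d^{(1/2+o(1))d}$.*

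We first prove the lower bounds. Each exhibits an $H$-equivariant map that cannot be built even from $H^+$-equivariant primitives, so it covers both groups. The upper bounds follow in Sec. 3.4.

### 3.1 Weights that short sums cannot leave

An equivariant multilinear map adds the torus weights of its inputs, while the weights of a multivector are confined to a small cube. The next proposition gives weights in that cube with a linear relation that no short computation detects.

**Proposition 2.** *For every large $\rho$ there are a lattice $\mathcal L$, a generating set $\mathcal U=-\mathcal U$ of size $O(\rho)$, a homomorphism $\Phi:\mathcal L\to\mathbb Z^\rho$ and an integer $K\ge\rho^{(1/2-o(1))\rho}$ such that:*

- *(a) $\Phi$ maps $\mathcal U$ injectively into $\{\pm1\}^\rho$, and $\Phi(u_*)=(1,\dots,1)$ for some $u_*\in\mathcal U$.*
- *(b) $\Phi(c)=0$ for some nonzero $c\in\mathcal L$.*
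- *(c) If $y$ is a sum of at most $K$ elements of $\mathcal U$ and $\Phi(y)\in\{0,\pm1\}^\rho$, then $y\in\mathcal U\cup\{0\}$.*

*Proof sketch.* Most rows of $\Phi$ form a chain of the ill-conditioned matrices of Alon and Vũ (1997), which makes all nonzero kernel vectors long. A vanishing fraction of the rows are Hadamard checks that determine $y$ modulo 4. The full proof is in Appendix A. ∎

Below we write $c=\sum_{u\in\mathcal U}a_uu$ with integers $a_u\ge0$.

### 3.2 Non-degenerate algebras

**Proposition 3.** *Consider a non-degenerate algebra, the CGA or the PGA. There are $K\ge d^{(1/4-o(1))d}$ and two tuples of $O(d)$ multivectors that are distinguished by an $H$-invariant polynomial, but by no scalar output of a $K$-network.*

*Proof.* Choose $\rho=d/2-O(1)$ mutually orthogonal definite planes in $V$. For the CGA and PGA, choose them inside $\mathbb R^n$. Their rotations form a torus $T\subset H^+$, whose weights on $\mathcal G_{\mathbb C}$ lie in $\{0,\pm1\}^\rho$.

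Apply Proposition 2, and pick a homomorphism $\vartheta:\mathcal L\to\mathrm U(1)$ for which $\vartheta(c)$ has infinite order. Let $B$ be the sum of the weight spaces with weights $\Phi(u)$, for $u\in\mathcal U\cup\{0\}$. Let $\Theta$ act on the summand of $u$ by $\vartheta(u)$. This is well defined by (a). Both $B$ and $\Theta$ are compatible with complex conjugation, so they are defined over $\mathbb R$.

Apply a $T$-equivariant multilinear map to inputs of weights $\Phi(u_1),\dots,\Phi(u_l)$, with $l\le K$. If the output is nonzero, it has weight $\Phi(\sum u_i)\in\{0,\pm1\}^\rho$. By (c), $\sum u_i\in\mathcal U\cup\{0\}$. Hence the map preserves $B$ and commutes with $\Theta$. Moreover, $\Theta$ fixes scalars and does not change scalar parts. By induction over the gates, every $K$-network $F$ satisfies
$$F(\Theta x)=\Theta F(x)$$
on real tuples $x$ from $B$. Its scalar outputs therefore agree on $x$ and $\Theta x$.

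It remains to find the invariant. Suppose first that $V$ is non-degenerate. In the complexification of the $i$-th plane, take vectors $f_i^{\pm}$ of weight $\pm1$, and put $z_u=\bigwedge_i f_i^{\Phi(u)_i}$. Since $\Phi(c)=0$, the tensor $\bigotimes_u z_u^{\otimes a_u}$ is fixed by $T$. It is also fixed by the rotations of the orthogonal complement of the planes, hence by a maximal torus. By (F1), some $\mathrm O(V_{\mathbb C})$-invariant form $Q$ of degree $j\ge1$ is nonzero on it. Define
$$P\big((x_u,x_u')_{u}\big)=Q\Big(\bigotimes_u(x_u+\mathrm i x'_u)^{\otimes a_u}\Big).$$
At $x=(\operatorname{Re}z_u,\operatorname{Im}z_u)_u$ we get $P(\Theta x)=\vartheta(c)^jP(x)\ne P(x)$. So the real or the imaginary part of $P$ distinguishes the two tuples.

For the PGA, make this choice in the Euclidean subalgebra and compose $P$ with the projection that sets $e_0=0$. The result is $\mathrm E(n)$-invariant. ∎

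Every invariant polynomial is a sum of invariant multilinear forms evaluated at repeated arguments. If those forms were all $K$-constructible, a $K$-network would compute the polynomial. This proves the lower bound in Theorem 1(1).

### 3.3 Degenerate algebras

A degenerate algebra has a stronger obstruction, which comes from a torus that is not contained in $H$.

**Proposition 4.** *If $r\ge1$ and $p+q\ge1$, then $\kappa\ge d^{(1/2-o(1))d}$.*

*Proof.* Let $\lambda(t)\in\mathrm{SL}_d$ scale the radical by $t^{p+q}$ and its complement by $t^{-r}$. By (F2), $\lambda$ acts on $V_\mu^U$ with its largest weight on $V_\mu$. This weight is positive unless $V_\mu$ is trivial.

The $l$-linear maps on $\mathcal G$ form an $\mathrm{SL}_d$-module. So for each $H^+$-equivariant $\psi$, the limit $\lim_{t\to0}\lambda(t)\cdot\psi$ exists and is $\mathrm{SL}_d$-equivariant. Taking this limit commutes with composition. Therefore, if an $\mathrm{SL}_d$-equivariant map is $k$-constructible, it can be built from $\mathrm{SL}_d$-equivariant primitives with at most $k$ inputs.

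Apply Proposition 2 with $\rho=d$. Label a basis blade $e_I$ by the vector $v_I\in\{\pm1\}^d$ that is $+1$ exactly on $I$, and let $z_u$ be the blade with label $\Phi(u)$. The vectors $c$ and $u_*$ are linearly independent. So there is a homomorphism $\vartheta:\mathcal L\to\mathbb R_{>0}$ with $\vartheta(u_*)=1$ and $\vartheta(c)\neq1$. On $B=\operatorname{span}\{z_u\}$, put $\Theta z_u=\vartheta(u)z_u$. This fixes the scalar $1=z_{-u_*}$.

Let $\psi$ be $\mathrm{SL}_d$-equivariant with $l\le(K-1)/2$ inputs, and suppose that $e_I$ occurs in $\psi(z_{u_1},\dots,z_{u_l})$. Equivariance under diagonal matrices gives
$$v_I=\sum_i\Phi(u_i)-b\,(1,\dots,1)$$
for an integer $b$, and necessarily $|b|\le l+1$. By (c), $u=\sum u_i-bu_*$ lies in $\mathcal U$. Thus $e_I=z_u$ and $\vartheta(u)=\prod\vartheta(u_i)$. So $\psi$ preserves $B$ and commutes with $\Theta$.

The tensor $\bigotimes z_u^{\otimes a_u}$ is fixed by the diagonal torus of $\mathrm{SL}_d$. By (F1), some real invariant form $Q$ of degree $j\ge1$ is nonzero on it. Put $P(x)=Q(\bigotimes x_u^{\otimes a_u})^2$, where each $x_u$ is first projected to the grade of $z_u$. Before squaring, this polynomial transforms under $\mathrm{GL}_d$ by a power of the determinant. Hence $P$ is invariant under both $\mathrm{SL}_d$ and $H$. But
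$$P(\Theta z)=\vartheta(c)^{2j}P(z)\ne P(z).$$
So the polarization of $P$ is not $k$-constructible for $k\le(K-1)/2$. ∎

### 3.4 Constructing all equivariant maps

To match these exponents, we need a degree bound that contains only the first power of the largest minor of the weight matrix.

**Proposition 5.** *Let $G\subset\mathrm{GL}_m(\mathbb C)$ be a block-diagonal product of groups $\mathrm{SL}_a$ with $a\ge2$ and $\mathrm{SO}_a$ with $a\ge3$. Let $W$ be a $w$-dimensional representation such that:*

- *its matrix entries are polynomials of degree at most $m$ in the entries of $g\in G$;*
- *some vector has a finite stabilizer;*
- *in some basis of the character lattice, all its weights have entries in $\{0,\pm1\}$.*

*Let $\delta$ be the largest absolute value of a minor of the matrix of weights. Then $\mathbb C[W]^G$ is generated in degree at most $\delta\,w^3\,2^{O(m\sqrt{\log m})}$.*

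*Proof sketch.* Fix a nonzero point of the quotient. A dimension count gives a divisor of small degree that is very singular at this point, and near it only along a set of dimension $O(m\sqrt{\log m})$. A vanishing theorem then gives an invariant of small degree. Either this invariant is nonzero at the point, or it cuts the set down. The Briançon–Skoda theorem turns the resulting bound into one for generators. The full proof is in Appendix B. ∎

*Proof of the upper bounds in Theorem 1.* **Reduction to invariants.** Suppose that the invariants of any number of copies of $\mathcal G$ and $\mathcal G^*$ are generated in degree at most $\beta$, where $\beta\ge2$. For an equivariant multilinear $\phi$, consider the invariant $\xi(\phi(x_1,\dots,x_l))$, with $\xi\in\mathcal G^*$. We may take the generators homogeneous in each argument. Then this invariant is a sum of products of multilinear invariants on disjoint sets of at most $\beta$ arguments. In each product, the factor containing $\xi$ defines an equivariant map, and the other factors are scalars. Geometric products multiply them together, so $\kappa\le\beta$.

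It is enough to bound $\beta$ for $H^+$. Indeed, we can choose generators for $H^+$ that are even or odd under a reflection. The even ones and the products of two odd ones then generate for $H$.

By Zariski density we may complexify. The wedge pairing identifies $\mathcal G^*$ with $\mathcal G$ as an $H^+$-module. By Weyl's polarization theorem (Kraft and Procesi, 1996, §7.1), $2^d$ copies suffice. So we must bound the degrees of generators of $\mathbb C[W_0]^{H^+}$, where $W_0=\mathcal G_{\mathbb C}^{\oplus2^d}$ has dimension $4^d$. A point of $W_0$ that lists a basis of $V$ has trivial stabilizer.

**Non-degenerate algebras.** Take $G=\mathrm{SO}_d$ and $W=W_0$. The weights lie in $\{0,\pm1\}^{\lfloor d/2\rfloor}$, so Hadamard's inequality gives $\delta\le d^{d/4}$. Proposition 5 gives
$$\kappa\le d^{d/4}\,2^{O(d\sqrt{\log d})}.$$

**Transfer.** For the other groups we use the transfer principle (Grosshans, 1997). Let $G$ be reductive, let a subgroup $S$ fix a vector $y$ in a representation $W'$, and suppose that the coordinates of $g\mapsto gy$ generate $\mathbb C[G]^S$. Then evaluation at $y$ maps $\mathbb C[W_0\oplus W']^G$ onto $\mathbb C[W_0]^S$ without raising degrees. To see this, note that for $f\in\mathbb C[W_0]^S$ the function $f(g^{-1}x)$ lies in $(\mathbb C[W_0]\otimes\mathbb C[G]^S)^G$. It lifts to $\mathbb C[W_0\oplus W']^G$ by reductivity.

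**The CGA.** Take $G=\mathrm{SO}_d$, $S=H^+_{\mathbb C}$, $W'=\mathbb C^d$ and $y=\infty$. The orbit of $y$ is the cone of null vectors without its vertex. That cone is normal and the vertex has codimension at least two, so the transfer applies. The bound on $\delta$ is unchanged, and so is the bound on $\kappa$.

**Degenerate algebras.** Put $n=p+q$ and list the radical coordinates first. Take $G=\mathrm{SL}_d$, $S=U_{\mathbb C}$ and
$$W'=\mathrm{Hom}(\mathbb C^r,\mathbb C^d)\oplus\mathrm{Hom}(\mathbb C^d,\mathbb C^n).$$
Let $y$ consist of the inclusion of the radical and the projection modulo the radical. The coordinates of $gy$ are the first $r$ columns of $g$ and the last $n$ rows of $g^{-1}$.

The algebra they generate is stable under $\mathrm{SL}_d\times L$. By Jacobi's complementary minor identity, it contains every leading principal minor of $g$. Monomials in those minors give a nonzero element of every summand of
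$$\mathbb C[\mathrm{SL}_d]^U=\bigoplus_\mu V_\mu^*\otimes V_\mu^U.$$
The summands are irreducible by (F2), so the transfer applies.

Let $\mathrm{SO}_n$ act on $W'$ through $\mathbb C^n$. For $h\in\mathrm{SO}_n$, the pair $(\mathrm{diag}(1,h),h)$ fixes $y$. Hence evaluation at $y$ is $\mathrm{SO}_n$-equivariant. Taking invariants gives a surjection
$$\mathbb C[W_0\oplus W']^{\mathrm{SL}_d\times\mathrm{SO}_n}\to\mathbb C[W_0]^{H^+}.$$

Now apply Proposition 5 with $m=d+n$. Use the characters $\varepsilon_1,\dots,\varepsilon_{d-1}$ of $\mathrm{SL}_d$, so that $\varepsilon_d=-\sum_{i<d}\varepsilon_i$, and the standard characters $\eta_j$ of $\mathrm{SO}_n$. A nonzero minor has at most $3d/2$ rows, of three kinds.

- At most $d-1$ rows involve no $\eta_j$. Each has length at most $\sqrt d$.
- The rows $-\varepsilon_i\pm\eta_j$ with $i<d$ have length at most $\sqrt2$.
- The rows $-\varepsilon_d\pm\eta_j$ have length at most $\sqrt d$. After we subtract one of them from the others, those others have length at most $2$.

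Thus $\delta\le d^{d/2}2^{3d/2}$, and $\kappa\le d^{d/2}\,2^{O(d\sqrt{\log d})}$. ∎

### 3.5 Universal approximation

**Corollary 6.** *For the EGA, the least $k$ such that $k$-networks approximate every continuous $\mathrm O(n)$-equivariant map $\mathcal G^l\to\mathcal G$ uniformly on compact sets, for all $l$, is $n^{(1/4+o(1))n}$.*

*Proof.* Proposition 3 gives the lower bound. For the upper bound, approximate the map by a polynomial on a ball and average over $\mathrm O(n)$. After polarization, Theorem 1 computes the average with a $\kappa$-network. ∎

## 4 RELATED WORK

**Expressivity of equivariant networks.** The question studied here is due to de Haan et al. (2024). For vector inputs, universal models can be built from tensors of high order (Dym and Maron, 2021) or from inner products (Villar et al., 2021). Liu and Kileel (2026) build models from generating invariants and covariants up to a prescribed degree. In our setting the inputs are general multivectors, and all hidden features stay in the algebra.

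**Degree bounds.** Combined with the reductions in Sec. 3.4, the bound of Derksen (2001) gives $\kappa\le d^{O(d^2)}$. Derksen and Makam (2020) proved exponential lower bounds on degrees of invariants by reducing to a torus, and we follow that idea. A lower bound on degrees does not bound the arity, because compositions of bilinear maps reach any degree. Property (c) of Proposition 2 supplies the missing control. The ill-conditioned matrices come from Alon and Vũ (1997), who extended a construction of Håstad (1994). Appendix B adapts the non-vanishing method of Kawamata and Shokurov, made effective by Kollár (1993), and the cutting argument of Angehrn and Siu (1995).

**Euclidean invariants.** Nichols (2026) determined the $\mathrm{SE}(3)$-invariants of any number of twists. He passes through $\mathrm{SL}_4$ and uses a dilation weight to detect a generator of degree six. Our treatment of degenerate algebras uses the same two devices, for all grades and dimensions.

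## 5 CONCLUSION

We have determined, to leading order in the exponent, the arity that makes equivariant primitives complete. Table 1 compares the three algebras. The conformal algebra represents translations with the same exponent as the Euclidean algebra. The projective algebra must also express all $\mathrm{SL}_{n+1}$-invariants, and this doubles the exponent.

We have not determined the lower-order terms or the values in small dimensions. For approximation in the PGA and CGA, we have proved only the lower bound of Proposition 3.

| | EGA | PGA | CGA |
|---|---|---|---|
| Group whose torus sets the exponent | $\mathrm{SO}_n$ | $\mathrm{SL}_{n+1}$ | $\mathrm{SO}_{n+2}$ |
| Arity $\kappa$ | $n^{(1/4+o(1))n}$ | $n^{(1/2+o(1))n}$ | $n^{(1/4+o(1))n}$ |

*Table 1: The three algebras of $n$-dimensional space.*

# APPENDIX

## A CONSTRUCTING THE WEIGHTS

We prove Proposition 2.

**One block.** Alon and Vũ (1997) proved that there are invertible $s\times s$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $s^{(1/2+o(1))s}$.

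Let $J$ be a power of two with $\rho/\log\rho\le J<2\rho/\log\rho$, and take such a matrix with $s=J-2$. Append a suitable unit column. This gives a $0/1$ matrix $M_0$ whose kernel is spanned by a vector with one entry equal to $1$ and another of absolute value $\chi=J^{(1/2+o(1))J}$. Add a variable $z$ and consider the equations
$$z+\textstyle\sum_j y_j=0,\qquad z+\sum_jy_j-2(M_0y)_i=0\quad\text{for all }i.$$
They form a $(J-1)\times J$ matrix $M$ with entries $\pm1$, whose kernel has the same description.

**The lattice.** Put $t=\lfloor\rho/J\rfloor$, $k=\lceil\log_2t\rceil$ and $b=t-k-1$. Call $\emptyset,\{1\},\dots,\{k\}$ the *check sets*, and choose $b$ further distinct subsets $S_1,\dots,S_b$ of $\{1,\dots,k\}$. Let $j_i\in\{1,2\}$ have the parity of $i$.

We use coordinates $y_{j,S}$, where $1\le j\le J$ and $S$ is a check set or some $S_i$. We omit the coordinates $y_{j_i,S_i}$ for $i\ge2$. For $1\le j\le J$ and $\epsilon\in\{\pm1\}^k$, define
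$$(u_{j,\epsilon})_{j',S}=\begin{cases}\prod_{a\in S}\epsilon_a&j'=j,\\0&j'\ne j.\end{cases}$$
Let $\mathcal U=\{\pm u_{j,\epsilon}\}$, which has at most $4\rho$ elements, and let $\mathcal L$ be its integer span. By orthogonality of characters, $\mathcal L$ has full rank. The congruences
$$y_{j,S}\equiv y_{j,\emptyset}\pmod2,\qquad y_{j,S}\equiv y_{j,\emptyset}+\sum_{a\in S}\big(y_{j,\{a\}}-y_{j,\emptyset}\big)\pmod4\tag{1}$$
hold on the generators, and hence on $\mathcal L$.

**The map.** For a check set $S$, write $y^S=(y_{j,S})_j$. For $1\le i\le b$, write $y^{[i]}=(y_{j,S_i})_j$, with $y_{j_i,S_{i-1}}$ in place of the omitted coordinate. Consecutive blocks thus share one coordinate.

Permute the columns of $M$ to get a matrix $M_i$ whose kernel vector has the entry $1$ at position $j_i$ and the entry $\pm\chi$ at position $j_{i+1}$. Let $\mathsf H$ be a Hadamard matrix of order $J$. Define $\Phi(y)$ by listing the entries of all $\mathsf Hy^S$ and all $M_iy^{[i]}$. There are at most $tJ\le\rho$ entries, and we repeat rows to get exactly $\rho$.

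For each $j$, every row involves exactly one coordinate with first index $j$, and its coefficient is $\pm1$. So $\Phi(\mathcal U)\subset\{\pm1\}^\rho$. Changing the signs of rows, we arrange that $\Phi(u_*)=(1,\dots,1)$ for some $u_*\in\mathcal U$.

**The kernel.** A kernel vector has zero check coordinates and is determined by $y_{1,S_1}$, which can be any real number. Each block multiplies the shared coordinate by $\pm\chi$. Thus the kernel is a rational line, which proves (b). Its nonzero integer points have maximum norm at least $\chi^b$. In particular, $\Phi$ is injective on $\mathcal U$, which completes (a).

Set $K=\lceil\chi^b\rceil-2$. Since $Jb\sim\rho$ and $\log J\sim\log\rho$, we have $K=\rho^{(1/2+o(1))\rho}$.

**Proof of (c).** For a check set $S$, we have $J\|y^S\|_2^2=\|\mathsf Hy^S\|_2^2\le J$. So $y^S$ is zero or a signed unit vector. By the first congruence in (1), these vectors are all zero or all supported at the same $j$. Hence some $u\in\mathcal U\cup\{0\}$ has the same check coordinates as $y$.

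By the second congruence, all coordinates of $y-u$ are divisible by 4. The entries of $\Phi(y-u)$ are therefore divisible by 4, and they have absolute value at most 2. So $\Phi(y-u)=0$. Finally, $\|y-u\|_\infty\le K+1<\chi^b$, which forces $y=u$. ∎

## B THE DEGREE BOUND

We prove Proposition 5.

### B.1 Setting

Put $N=m^2\delta$ and $e=\lceil m\sqrt{\log m}\rceil$. Let $\rho<m$ be the rank of $G$. We add $e+1$ trivial summands to $W$, which does not affect the claimed bound. Write $R=\mathbb C[W]^G$ and $X=\operatorname{Spec}R$, and let $\gamma:W\to X$ be the quotient map. The grading gives an action of $\mathbb C^*$ on $X$ with vertex $0$.

As $G$ is connected and has no nontrivial characters, the irreducible factors of an invariant are invariant. Hence $R$ is factorial and $\operatorname{Frac}R=\mathbb C(W)^G$. In particular, $\dim X=w-\dim G>e$.

The variety $X$ has rational singularities (Boutot, 1987), so it is Gorenstein and canonical. Its canonical module is generated by a homogeneous top form $\theta$ of positive degree (Watanabe, 1983). A prime divisor $E$ over $X$ has log discrepancy $a(E)=1+\operatorname{ord}_E\theta$, a positive integer.

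We consider divisors $D=\sum c_i\operatorname{div}f_i$, with rational $c_i\ge0$ and homogeneous $f_i\in R$, and put $\deg D=\sum c_i\deg f_i$. Such a divisor is *klt* at $x$ if $\operatorname{ord}_ED<a(E)$ for every $E$ whose center contains $x$. It is *lc* at $x$ if the weak inequalities hold. We use three standard results (see Kollár and Mori, 1998).

- **Bertini.** Adding a general member of a linear system with coefficient less than 1 preserves the klt property outside the base locus.
- **Relative Kawamata–Viehweg vanishing.** Let $\pi:X'\to X$ be a projective resolution. If a $\mathbb Q$-divisor $B$ has simple normal crossing support and $-B$ is $\pi$-ample, then $R^i\pi_*\mathcal O(K_{X'}-\lfloor B\rfloor)=0$ for $i>0$.
- **Inversion of adjunction** (their Theorem 5.50). If an effective $\mathbb Q$-Cartier divisor on $X\times\mathbb A^1$ restricts on $X\times0$ to a divisor that is klt at $x$, then it is klt at $(x,0)$.

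### B.2 Gaps in Hilbert functions

**Lemma 7.** *The Hilbert series of a finitely generated, nonnegatively graded $R$-module has poles only at roots of unity of order at most $N$. Their multiplicities are at most $w$.*

*Proof.* A homogeneous system of parameters shows that the poles are roots of unity and bounds their multiplicities. Suppose that a root of unity $\zeta$ fixes no point of $X\setminus0$. Then finitely many homogeneous $f_i$ with $\zeta^{\deg f_i}\ne1$ cut out $0$. The module is finite over $\mathbb C[f_i]$, so $\zeta$ is not a pole.

Now suppose that $\zeta$ fixes a nonzero point, and let $Gv$ be the closed orbit above it. Then $gv=\zeta v$ for some $g\in G$. Passing to the semisimple part of $g$ and conjugating, we may assume that $g$ lies in the maximal torus. Every weight in the support of $v$ takes the value $\zeta$ at $g$.

The convex hull of that support contains $0$, because the orbit is closed and nonzero. By Carathéodory's theorem and Cramer's rule, at most $\rho+1$ of these weights satisfy a relation with positive integer coefficients at most $\delta$. The order of $\zeta$ divides the sum of the coefficients, which is at most $N$. ∎

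There are of the order of $N^2$ such roots of unity, so a linear recurrence only bounds the gaps in a Hilbert function by $wN^2$. Positivity saves a factor of almost $N$.

**Lemma 8.** *There is an absolute constant $C$ with the following property. Let $h(j)=\sum_\zeta p_\zeta(j)\zeta^j$, where $\zeta$ runs over the roots of unity of order at most $N$ and the $p_\zeta$ are polynomials of degree less than $w$. Put $T=\lceil CNw\log(Nw)\rceil$. If $h(j)\ge0$ for all integers $j\ge0$, and $h(j)=0$ for $0\le j<T$, then $h=0$.*

*Proof.* Let $\Delta$ be the forward difference operator on polynomials of degree less than $w$, and put $\|p\|=\sum_i|\Delta^ip(0)|$. Then $\|\Delta\|\le1$ and $\Delta^w=0$. Also, $\|p\|$ is within a factor $2^w$ of $\max_{0\le j<w}|p(j)|$. Put $\|h\|=\max_\zeta\|p_\zeta\|$.

Let $b$ be a positive integer, to be chosen later, and let $\Lambda$ stand for factors of size $(2Nb)^{O(w)}$. For one of our roots of unity $\xi$ and an integer $\ell\le3N^2$, define
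$$\psi_{\xi,\ell}(z)=\Big(\frac1\ell\sum_{i=0}^{\ell-1}(z/\xi)^i\Big)^b.$$
Let $\mathsf S$ be the shift, $\mathsf Sh(j)=h(j+1)$. The operator $\psi_{\xi,\ell}(\mathsf S)$ acts on $p_\zeta$ as $\psi_{\xi,\ell}(\zeta+\zeta\Delta)$. We estimate this in two cases.

- For $\zeta=\xi$, it equals $1+\sum_{0<i<w}\alpha_i\Delta^i$ with $|\alpha_i|\le(\ell b)^i$. Both this operator and its inverse have norm at most $\Lambda$.
- For $|\zeta-\xi|\ge9/\ell$, summing the geometric series gives $|\psi_{\xi,\ell}|\le2^{-b}$ on the disc $|z-\zeta|\le1/\ell$. By Cauchy's estimates, the operator has norm at most $\Lambda2^{-b}$.

The second case covers all $\zeta\ne\xi$ if $\ell=3N^2$, and also if $\xi=1$ and $\ell=3N$. For these choices,
$$\Lambda^{-1}\|p_\xi\|-\Lambda2^{-b}\|h\|\le\max_{0\le j<w}|\psi_{\xi,\ell}(\mathsf S)h(j)|\le\Lambda\|p_\xi\|+\Lambda2^{-b}\|h\|.\tag{2}$$

Suppose that $T\ge3Nb+w$. Then the middle term vanishes for $\xi=1$ and $\ell=3N$, so $\|p_1\|\le\Lambda2^{-b}\|h\|$.

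Next take $\ell=3N^2$. Since $h\ge0$, we have $|\psi_{\xi,\ell}(\mathsf S)h(j)|\le\psi_{1,\ell}(\mathsf S)h(j)$ for $j\ge0$. Applying (2) to both sides gives $\|p_\xi\|\le\Lambda\|p_1\|+\Lambda2^{-b}\|h\|$ for every $\xi$.

Together, these bounds give $\|h\|\le(2Nb)^{O(w)}2^{-b}\|h\|$. The factor is less than 1 when $b$ is a large constant multiple of $w\log(Nw)$. ∎

### B.3 A first singular divisor

Fix $x\in X\setminus0$, and let $Gv$ be the closed orbit above it.

**Lemma 9.** *There is a divisor $D_0$ of degree at most $wN2^{O(m\sqrt{\log m})}$ that is not klt at $x$, and whose non-klt locus has dimension at most $e$ at $x$.*

*Proof.* **Equations for the orbit.** Let $O$ be the closure of $\mathbb C\cdot Gv$. It has dimension $o\le\dim Gv+1\le m^2$. Pull back a general affine subspace of codimension $o$ to $G\times\mathbb C\subset\mathbb C^{m^2+1}$. The result has at least $\deg O$ components and is cut out by equations of degree at most $m+1$. So Bézout's inequality gives $\deg O\le(m+1)^{m^2+1}$. Put
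$$k=\big\lceil(m^2+e)(m+1)^{(m^2+1)/e}\big\rceil=2^{O(m\sqrt{\log m})}.$$
Let $I$ be the space of forms of degree $k$ that vanish on $O$, and let $Y$ be their common zero set.

By Chardin (1989), the Hilbert function of $O$ in degree $k$ is at most $\deg O\binom{k+o-1}{o-1}$. The same number then bounds the Hilbert function in degree $k$ of each component of $Y$. A cone of dimension at least $o+e$ has Hilbert function at least
$$\binom{k+o+e-1}{o+e-1}>\Big(\frac k{m^2+e}\Big)^e\binom{k+o-1}{o-1}\ge\deg O\binom{k+o-1}{o-1}.$$
Hence $\dim Y\le o+e-1$.

The components of $Y$ are $G$-stable and have closed images in $X$. If the image of a component contains $x$, the component contains $Gv$, so its general orbits have dimension at least $o-1$. Therefore $\gamma(Y)$ has dimension at most $e$ at $x$.

**From equations to invariants.** Let $f:W\to I^*$ be the evaluation map, which is equivariant of degree $k$. Let $y\notin Y$ have a closed orbit. We claim that $0$ is not in the orbit closure of $y^{\otimes Nk}\otimes f(y)$.

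For a vector $z$ and $\xi\in\mathbb R^\rho$, let $\mu_z(\xi)$ be the least pairing of $\xi$ with a weight in the support of $z$. Suppose that the claim fails. After moving $y$ within its orbit, the Hilbert–Mumford criterion gives a cocharacter $\lambda$ with
$$Nk\,\mu_y(\lambda)+\mu_{f(y)}(\lambda)>0.\tag{3}$$
Here $\mu_y(\lambda)\le0$, since $Gy$ is closed and nonzero.

Consider the rational cone $\mathcal C=\{\xi:\mu_y(\xi)\ge0\}$. For integral $\xi\in\mathcal C$, the limit of $\xi(t)y$ as $t\to0$ exists and lies in $Gy$, where $f$ does not vanish. Thus $\mu_{f(y)}=0$ on $\mathcal C$.

We now use the sensitivity bound for linear inequalities (Schrijver, 1986, Theorem 10.5). It concerns two feasible systems in $\rho$ variables with the same integer matrix, whose minors are at most $\delta$ in absolute value. If their right-hand sides differ by at most $\tau$, then each solution of one is within $\rho\delta\tau$ of a solution of the other, in maximum norm. So some $\xi\in\mathcal C$ satisfies $\|\lambda-\xi\|_\infty\le\rho\delta|\mu_y(\lambda)|$. The weights of $I^*$ have entries of absolute value at most $k$. Hence $\mu_{f(y)}(\lambda)\le k\rho^2\delta|\mu_y(\lambda)|$, which contradicts (3).

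By the claim, some invariant form of degree $j\ge1$ is nonzero at $y^{\otimes Nk}\otimes f(y)$. Composing it with $z\mapsto z^{\otimes Nk}\otimes f(z)$ gives an element of $R$ that has degree $j(N+1)k$, lies in the ideal $(I)^j$ and is nonzero at $y$.

Finitely many such invariants have no common zero on $X\setminus\gamma(Y)$. Taking powers, we may assume that they share the same $j>w$. Let $g$ be a general linear combination of them, and put $D_0=(w/j)\operatorname{div}g$. This has degree $w(N+1)k$. By Bertini, it is klt outside $\gamma(Y)$.

**The singularity at $x$.** Contract the volume form of $W$ with the vector fields of a basis of $\operatorname{Lie}G$. This gives a nonzero invariant $(\dim X)$-form $\eta$, whose coefficients are polynomials of degree $\dim G$. At a general point its kernel is that of $d\gamma$. So $\eta=h\,\gamma^*\theta$ with $h\in\operatorname{Frac}R$.

Every prime divisor of $X$ pulls back to a reduced prime divisor of $W$ that maps onto it. Hence $\gamma$ is smooth at a general point of the pullback, and $h$ has no pole there. It follows that $h\in R$.

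For general $y$, the vector $y-v$ has a nonzero component in a trivial summand, so it is not tangent to $Gy$. Choose an affine subspace $S$ through $v$ and $y$ whose direction is complementary to that tangent space. Then $\eta|_S\ne0$, and $S\to X$ is dominant and generically finite.

The order of vanishing at $v\in S$ restricts on $\mathbb C(X)$ to $b\operatorname{ord}_E$, for an integer $b\ge1$ and a divisor $E$ centered at $x$. Let $E'$ be the exceptional divisor of the blow-up of $S$ at $v$. The ramification formula gives
$$b\,a(E)=1+\operatorname{ord}_{E'}(\gamma^*\theta|_S)\le1+\operatorname{ord}_{E'}(\eta|_S)\le\dim X+\dim G=w.$$
On the other hand, $b\operatorname{ord}_Eg\ge j$, because $I$ vanishes at $v$. Thus $\operatorname{ord}_ED_0\ge a(E)$. ∎

### B.4 Finding an invariant on a center

**Lemma 10.** *Let $D$ be lc but not klt at $x$. Then there are a divisor $E$ over $X$ and a homogeneous $s\in R$ such that:*

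- *$\operatorname{ord}_ED=a(E)$, and the center $Z$ of $E$ is $\mathbb C^*$-stable and contains $x$;*
- *$s|_Z\ne0$ and $0<\deg s\le\deg D+T+1$.*

*Proof.* **Choosing $E$.** Take a projective $\mathbb C^*$-equivariant log resolution $\pi:X'\to X$. Let $E_i$ be the prime divisors that are exceptional or occur in $\pi^*D$. Since $X$ is factorial, some effective exceptional divisor is $\pi$-antiample (Kollár and Mori, 1998, Lemma 2.62). Add a small multiple of it to $\pi^*D$. Then add much smaller, generic, positive rational multiples of all the $E_i$. Call the result $B_0$, so that $-B_0$ is $\pi$-ample.

Among the $E_i$ with $x\in\pi(E_i)$, a unique divisor $E$ minimizes the ratio of $a(E_i)$ to the coefficient of $E_i$ in $B_0$. Let $c$ be this minimum. For a small enough perturbation, $c<1$ and $\operatorname{ord}_ED=a(E)$. Put $Z=\pi(E)$, $B=cB_0$ and $B'=B-\epsilon E$, with $\epsilon>0$ very small and rational.

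For $B=\sum b_iE_i$, define the homogeneous ideal
$$\mathcal J(B)=\{f\in R:\operatorname{ord}_{E_i}f+a(E_i)>b_i\text{ for all }i\},$$
and define $\mathcal J(B')$ likewise. The two sets of conditions differ only at $E$. There the condition is empty for $B'$, while for $B$ it says that $f|_Z=0$. So it suffices to find a nonzero element of small positive degree in $M=\mathcal J(B')/\mathcal J(B)$.

All conditions defining $\mathcal J(B')$ at divisors with $x\in\pi(E_i)$ are empty. Choose a homogeneous function of positive degree that vanishes on the other sets $\pi(E_i)$ but not at $x$. Its high powers are nonzero in $M$. So $M$ is nonzero in arbitrarily high degrees.

**The Hilbert series.** We have $\mathcal J(B)\theta=H^0(X',K_{X'}-\lfloor B\rfloor)$. The higher cohomology vanishes by relative vanishing, since $X$ is affine. We compute the graded Euler characteristic by the fixed point formula (Thomason, 1992). The fixed components of $X'$ lie over $0$, so they are projective.

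At a point of a fixed component, choose a weight basis of the cotangent space that includes the conormals of the $E_i$ through that point. Denote its weights by $\omega_i$, and set $b_i=0$ for the remaining basis vectors. The fiber of $K_{X'}-\lfloor B\rfloor$ has weight $\sum(\lfloor b_i\rfloor+1)\omega_i$.

Each normal direction contributes a factor $(1-t^{\omega_i}\exp(\nu_i))^{-1}$, with $\nu_i$ a nilpotent Chern root. The coefficients of this factor are rational functions of $t$ of degree at most $-\max(\omega_i,0)$. So the contribution of the component has degree at most
$$\sum_{\omega_i>0}\lfloor b_i\rfloor\omega_i+\sum_{\omega_i<0}(\lfloor b_i\rfloor+1)\omega_i\le\sum_ib_i\omega_i.$$

A homogeneous $f$ whose divisor on $X'$ is supported on the $E_i$ satisfies $\sum_i\omega_i\operatorname{ord}_{E_i}f=\deg f$. There are finitely many fixed components. So for a small enough perturbation, $\sum b_i\omega_i\le\deg D+1$ at all of them. The same argument applies to $B'$. As $\deg\theta>0$, the Hilbert series of $M$ is a rational function of degree at most $\deg D+1$.

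By Lemma 7 and partial fractions, $\dim M_j$ has the form required in Lemma 8 for all $j>\deg D+1$. It is nonnegative and not eventually zero. So it is nonzero at one of the first $T$ such values of $j$. ∎

### B.5 Cutting down the center

**Lemma 11.** *In Lemma 10, suppose that $s(x)=0$. Then there is a divisor $D'$ of degree at most $\deg D+2\deg s$ that is not klt at $x$, and whose non-klt locus near $x$ lies in $Z\cap\{s=0\}$.*

*Proof.* Take a sufficiently divisible integer $b>2$. Consider the linear system spanned by $s^b$ and the homogeneous elements of degree $b\deg s$ that vanish on $Z$. Its base locus is $Z\cap\{s=0\}$. Let $s^b+h$ be a general member, where $h|_Z=0$. Put $\epsilon=1/(b\,a(E))$ and
$$D'=(1-\epsilon)D+\tfrac2b\operatorname{div}(s^b+h).$$
The divisor $(1-\epsilon)D$ is klt near $x$, so Bertini gives the claim about the non-klt locus.

To show that $D'$ is not klt at $x$, let $\tau$ be the coordinate on $\mathbb A^1$ and consider
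$$\mathcal D=(1-\epsilon)(D\times\mathbb A^1)+\tfrac2b\operatorname{div}\big((s-\tau)^b+h\big).$$
On $X'\times\mathbb A^1$, take the monomial valuation that gives weight $b$ to a local equation of $E$ and weight $1$ to $s-\tau$. Its log discrepancy over $X\times\mathbb A^1$ is $b\,a(E)+1$. Its value on $\mathcal D$ is at least
$$(1-\epsilon)\,b\,a(E)+2=b\,a(E)+1.$$
Its center is the graph of $s$ over $Z$, which contains $(x,0)$. So $\mathcal D$ is not klt at $(x,0)$. By inversion of adjunction, its restriction $D'$ is not klt at $x$. ∎

### B.6 Proof of Proposition 5

Start from $D_0$. At each step, scale the current divisor by a factor at most 1 so that it is lc but not klt at $x$, and apply Lemma 10. If $s(x)=0$, continue with the divisor from Lemma 11.

Each continuation lowers the dimension of the non-klt locus at $x$, and at most triples $\deg D+T+1$. That locus always contains the curve $\mathbb C^*x$, so the process stops within $e$ steps. It yields a homogeneous invariant that is nonzero at $x$, of positive degree at most
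$$\sigma=3^e\big(w(N+1)k+T+1\big)\le\delta\,w^2\,2^{O(m\sqrt{\log m})}.$$
Here we used $\delta\le m^{m/2}$ to absorb $\log N$.

Since $x$ was arbitrary, finitely many homogeneous invariants $f_i$ of positive degree at most $\sigma$ cut out $0\in X$. We finish with a Briançon–Skoda argument of a kind familiar for graded rings (compare Smith, 1997).

Let $f\in R$ be homogeneous of degree $j\ge w\sigma$. The map $(f_i)$ is finite on $X$, so homogeneity gives $|f|\le C\max_i|f_i|^{j/\deg f_i}$ for some constant $C$. Near $0\in W$, it follows that $|f|\le C\max_i|f_i|^w$. The theorem of Briançon and Skoda (1974) says that a holomorphic germ on $\mathbb C^w$ satisfying this inequality lies in the ideal generated by the $f_i$.

Taking homogeneous parts and applying the Reynolds operator gives $f=\sum g_if_i$, with $g_i\in R$ of degree less than $j$. By induction on $j$, the ring $R$ is generated in degree at most $w\sigma\le\delta\,w^3\,2^{O(m\sqrt{\log m})}$. ∎
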